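\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}

\title{Optimal Adversarial Robustness Guarantees for\\ Random Neural Networks of Any Width and Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Palma, Kiani and Lloyd proved a lower bound on the distance of a given input from the classification boundary of an infinitely wide random ReLU network.
We prove an exact comparison that needs no limit: for any widths, any depth and any independent symmetric weights and biases, this distance stochastically dominates the corresponding distance for a randomly masked linear network.
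For fully connected networks with Gaussian weights we obtain a robustness guarantee in every norm that depends neither on the widths nor on the depth.
It is asymptotically optimal in every $\ell^p$ norm, including the constant.
We also prove the optimal form of the guarantee for Gaussian processes, which gains a factor $\ln n$ in input dimension $n$.
For convolutional networks we remove the loss due to pooling, which can be of order $\sqrt n$, and show that a number of channels polynomial in the depth and in the receptive field and logarithmic in $n$ suffices.
\end{abstract}

\section{Introduction}\label{sec:intro}
A barely visible change to an image can alter the label assigned by a deep neural network \cite{szegedy}.
An influential explanation is that networks behave like linear classifiers in high dimension \cite{goodfellow}.
For the classifier $\mathrm{sign}(g\cdot x)$, with $g$ a standard Gaussian vector in $\R^n$, the $\ell^p$ distance of an input $x_0$ from the classification boundary is $|g\cdot x_0|/\|g\|_q$, where $1/p+1/q=1$.
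A deep network has a huge number of linear regions, and an adversary who explores all of them might do much better.

The guarantee of De Palma, Kiani and Lloyd \cite{dkl} limits this possibility for networks with Gaussian weights.
In the limit of infinite width, the $\ell^1$ distance from the boundary is with probability $1-\delta$ at least of order
\begin{equation}\label{eq:old}
\frac{\delta\,\|x_0\|_2}{M\,(\ln n)^{3/2}}\,,
\end{equation}
where $M^2$ is the factor by which pooling reduces the number of pixels.
This bound does not apply to any given finite width.
It is also smaller than the distance for the linear classifier by a factor $M\ln n$, and $M$ is of order $\sqrt n$ under global pooling.

In this paper we address all three limitations.
Our main result, Theorem~\ref{thm:main}, concerns ReLU networks without shared weights whose law is invariant under changing the sign of all the parameters of a neuron.
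The probability that the classification boundary meets a given connected set can only increase if each ReLU is replaced by multiplication with an independent fair bit.
When the network is almost surely away from all its kinks at $x_0$, this says that the true distance from the boundary, in any norm, stochastically dominates the first-order estimate $|\phi(x_0)|/\|\nabla\phi(x_0)\|_*$.
There is no error term and no condition on widths, depth or dimension.
In particular, fully connected Gaussian networks satisfy the same guarantee as a random linear classifier (Corollary~\ref{cor:main}), and without biases their robustness is monotone in the depth (Corollary~\ref{cor:depth}).

For Gaussian processes we replace $(\ln n)^{3/2}$ in \eqref{eq:old} by $\sqrt{\ln n}$, remove all the logarithms for $p>1$, and allow arbitrary sets of perturbations (Theorem~\ref{thm:GP}).
For the convolutional architectures of \cite{dkl} and inputs with entries of order one we remove $M$, and we give a version for finitely many channels (Theorem~\ref{thm:CNN}).
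In Section~\ref{sec:opt} we show that the constants of Theorem~\ref{thm:GP} and Corollary~\ref{cor:main} are optimal, and that shared weights require some condition on the width.

\subsection{Related Works}
The closest work is \cite{dkl}.
Its proof, like that of \cite{cardelli}, uses the Borell--TIS inequality and Dudley's theorem.
We keep its first step, the conditioning on $\phi(x_0)$, and its layer-by-layer induction for convolutional networks.

Most later work bounds the distance from above by showing that adversarial examples exist, for fully connected \cite{ds,bcgt,bbc,mw} and for convolutional networks \cite{daniely,dm}.
The local linearity estimates of \cite{bbc} also give an $\ell^2$ lower bound, with constants exponential in the depth $L$ and widths superexponential in $L$.
Other lower bounds follow from Lipschitz constants, which were determined in \cite{dirksen} for networks without biases and with width at least of order $nL^6\ln(eL)$.
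With the output normalized to be of order $\|x_0\|_2$, they are of order $\sqrt{n\ln(eL)}$ for $p<2$ and $n^{1-1/p}\sqrt{\ln(eL)}$ for $p\ge2$.
Even at these widths, the resulting radius is therefore smaller than ours by a factor $\sqrt{\ln(eL)}$, and by a further factor $\sqrt{n/\ln n}$ for $p=1$.

It is known that at a \emph{single} input a random ReLU network has the law of a linear network with independent masks \cite{hn,bbc}.
To our knowledge, the inequality between the two networks on an arbitrary set is new.
It is an analogue at finite width of Slepian's inequality \cite{slepian}.
Its proof treats one sign at a time, as in the contraction principle \cite{lt}, and uses the exchange of a pair with its maximum and minimum that underlies the supermodular order \cite{ms}.
Our treatment of finitely many channels adapts the uniform estimates on masked Gaussian matrices and the counting of subspaces developed for generative networks in \cite{hv,cocola}.

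\section{Setup}\label{sec:setup}
The label of $x\in\R^n$ is $\mathrm{sign}\,\phi(x)$, and the classification boundary is the zero set of $\phi$.
We fix an input $x_0\ne0$.
Its distance from the boundary in a given norm is $R$, or $R_p$ for the $\ell^p$ norm, and $\|\cdot\|_*$ is the dual norm.
A \emph{perturbation set} is a compact connected set $T\ni x_0$.
Its Gaussian width and its radius are
\[
w(T)=\E\max_{x\in T}g\cdot(x-x_0)\,,\qquad \rho(T)=\max_{x\in T}\|x-x_0\|_2\,.
\]
Let $Z$ be a standard Gaussian variable and let $F(t)=\P(|Z|\le t)\le t\sqrt{2/\pi}$.
All our guarantees are expressed through
\begin{equation}\label{eq:delta}
\delta_\kappa(T)=F\left(\frac{w(T)}{\kappa-\rho(T)}\right)\quad\text{if }\rho(T)<\kappa\,,\qquad \delta_\kappa(T)=1\quad\text{otherwise}.
\end{equation}

\paragraph{Networks without shared weights.}
A network has units $1,\dots,m$ with preactivations
\begin{equation}\label{eq:net}
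z_i(x)=b_i+U_i\cdot x+\sum_{j<i}W_{ij}\,\tau_j(z_j(x))\,,\qquad \tau_j(t)=\max(t,a_jt)\,,
\end{equation}
and output $\phi=z_m$.
The slopes $a_j\le1$ are fixed: $a_j=0$ is the ReLU $\tau$, $0<a_j<1$ is a leaky ReLU, and $a_j=1$ is a linear unit.
A unit $j<m$ is \emph{nonlinear} if $a_j<1$.
Absent connections have weight zero.
\begin{itemize}
\item A random network is \textbf{sign-symmetric} if, for each nonlinear unit $j$, the joint law of the parameters is unchanged when $b_j$, $U_j$, all the $W_{jk}$ and all the $W_{ij}$ change sign together.
Independent symmetric parameters have this property, with no moment assumption.
So do independent Haar orthogonal layers with independent symmetric biases.
\item A random network has \textbf{Gaussian input weights} if $U_i\sim\mathcal N(0,\sigma_i^2I_n)$ and $b_i\sim\mathcal N(0,\beta_i^2)$ are independent of each other and of $W$.
The variances are arbitrary and may vanish.
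\end{itemize}
The usual fully connected Gaussian networks have both properties.
So do Gaussian networks with residual blocks $z\mapsto z+B\,\tau(Az+b)+b'$, in which the coordinates of $z$ are linear units.

The \textbf{masked linear network} $\psi$ is obtained from \eqref{eq:net} by replacing $\tau_j(t)$ with $D_jt$, where the $D_j$ are uniform on $\{1,a_j\}$ and independent of each other and of the parameters.
It is a random affine function.

\paragraph{Convolutional networks.}
We use the architectures of \cite{dkl}.
Layer $l$ has $N_l$ channels and a periodic set of pixels $\I^{(l)}$, and $n=N_0|\I^{(0)}|$.
\begin{itemize}
\item \textbf{Input layer:} $\phi^{(1)}_{i,\alpha}=b_i+\sum_j\sum_{\gamma\in\mathcal P}W_{ij,\gamma}\,x_{j,\alpha+\gamma}$, where $\mathcal P$ is the patch of the layer.
\item \textbf{Nonlinear layer:} $\phi^{(l+1)}_{i,\alpha}=b_i+\sum_j\sum_{\gamma\in\mathcal P}W_{ij,\gamma}\,\tau(\phi^{(l)}_{j,\alpha+\gamma})$.
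With one pixel this layer is fully connected.
\item \textbf{Skipped connection:} $\phi^{(l+1)}=\phi^{(l)}+\phi^{(l')}$, where layer $l$ is nonlinear, $2\le l'<l$, and the two layers have the same shape.
\item \textbf{Pooling:} $\phi^{(l+1)}_{i,\alpha}=\sum_{\beta\in\alpha}\phi^{(l)}_{i,\beta}$, where layer $l$ is nonlinear and $\I^{(l+1)}$ is a partition of $\I^{(l)}$ into cells of equal size $s\ge2$.
\item \textbf{Flattening:} $\phi^{(l+1)}_i=b_i+\sum_{j,\alpha}W_{ij,\alpha}\,\tau(\phi^{(l)}_{j,\alpha})$.
This layer has one pixel and occurs once.
\end{itemize}
The output is the first channel of the last layer.
All the parameters are independent centered Gaussians.
In layer $l$ the weights have variance $\sigma_W^2/N_{l-1}$ and the biases have variance $\sigma_b^2$, where $\sigma_W>0$, $\sigma_b\ge0$ and $\mathcal P$ may depend on $l$.
We denote by $M^2$ the product of the cell sizes of the pooling layers.
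As the numbers of channels diverge, the finite-dimensional laws of $\phi$ converge to those of a centered Gaussian process \cite{yang}.

\section{Theoretical Results}\label{sec:results}
We begin with Gaussian processes.
A kernel $K$ induces the distance $d$ given by $d(x,y)^2=K(x,x)-2K(x,y)+K(y,y)$.
Under condition \eqref{eq:kappa} below the process has a continuous version, which we always use.

\begin{thm}[optimal guarantee for Gaussian processes]\label{thm:GP}
Let $\phi$ be a centered Gaussian process on $\R^n$ with $K(x_0,x_0)>0$, and let $\kappa>0$ satisfy
\begin{equation}\label{eq:kappa}
d(x,y)\le\frac{\sqrt{K(x_0,x_0)}}{\kappa}\,\|x-y\|_2\qquad\text{for all }x,y\,.
\end{equation}
Then $\P(0\in\phi(T))\le\delta_\kappa(T)$ for every perturbation set $T$.
\end{thm}
The proof is in Section~\ref{sec:GPproof}.

\begin{rem}[$\ell^p$ guarantees]\label{rem:lp}
The $\ell^p$ ball of radius $r$ around $x_0$ has $w=rw_p$ and $\rho=r\rho_p$, where $w_p=\E\|g\|_q$ and $\rho_p=\max(1,n^{1/2-1/p})$.
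Hence, for every $t>0$,
\begin{equation}\label{eq:lp}
\P\left(R_p\le\frac{\kappa\,t}{w_p+t\rho_p}\right)\le F(t)\,.
\end{equation}
We have $w_1\le\sqrt{2\ln2n}$ and $w_1\sim\sqrt{2\ln n}$, while $\sqrt{2/\pi}\,n^{1/q}\le w_p\le(n\,\E|Z|^q)^{1/q}$ for $p>1$.
In particular $\rho_p/w_p\to0$ as $n\to\infty$.
If $\kappa=\Theta(\sqrt n)$, the radius guaranteed with probability $1-\delta$ is $\Omega(\delta\sqrt{n/\ln n})$ for $p=1$ and $\Omega(\delta\,n^{1/p-1/2})$ for fixed $p>1$.
For a segment of length $r<\kappa$ starting at $x_0$ we get $\delta_\kappa\le r/(\pi(\kappa-r))$.
\end{rem}

\begin{rem}[comparison with \cite{dkl}]\label{rem:dkl}
Theorem~1 of \cite{dkl} assumes $\sqrt{K(x,x)}\ge C\|x\|_2$ and $d(x,y)\le MC\|x-y\|_2$, which imply \eqref{eq:kappa} with $\kappa=\|x_0\|_2/M$.
Taking $t=\delta\sqrt{\pi/2}$ in \eqref{eq:lp} improves its $\ell^1$ radius from
\[
\frac{\|x_0\|_2\,\delta\sqrt\pi}{M\,(12\sqrt{\ln4n}+8\ln n\sqrt{\ln2n}+2\sqrt\pi)}
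\qquad\text{to}\qquad
\frac{\|x_0\|_2\,\delta\sqrt\pi}{M\,(2\sqrt{\ln2n}+\delta\sqrt\pi)}\,.
\]
For $n=3072$, the dimension of CIFAR10, and $\delta=0.1$, the gain is a factor of about $38$.
\end{rem}

Our main result concerns finite networks.

\begin{thm}[comparison with the linear network]\label{thm:main}
Let $\phi$ be a sign-symmetric random network and let $\psi$ be its masked linear network.
For every nonempty compact $T\subset\R^n$ and every $t\in\R$,
\begin{equation}\label{eq:slepian}
\P\Big(\min_T\phi>t\Big)\ge\P\Big(\min_T\psi>t\Big)\,,\qquad
\P\Big(\max_T\phi<t\Big)\ge\P\Big(\max_T\psi<t\Big)\,,
\end{equation}
with equality if $T$ is a point.
If $T$ is also connected, then
\begin{equation}\label{eq:zero}
\P(0\in\phi(T))\le\P(0\in\psi(T))\,.
\end{equation}
Moreover, suppose that almost surely $z_j(x_0)\ne0$ for every nonlinear unit.
Fix any norm, and let $\hat R=|\phi(x_0)|/\|\nabla\phi(x_0)\|_*$ be the distance of $x_0$ from the zero set of the affine function tangent to $\phi$ at $x_0$.
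Then
\begin{equation}\label{eq:tangent}
\P(R\le r)\le\P(\hat R\le r)\qquad\text{for all }r>0\,.
\end{equation}
If in addition $b_m$ is a nondegenerate Gaussian variable independent of the other parameters and $0<\E\|\nabla\phi(x_0)\|_*<\infty$, the ratio of the two sides of \eqref{eq:tangent} tends to $1$ as $r\to0$.
\end{thm}
Section~\ref{sec:mainI} contains the proof of \eqref{eq:slepian} and \eqref{eq:zero}, and Appendix~\ref{sec:mainII} the proof of the rest.
The next two corollaries are proved in Appendix~\ref{sec:cor}.

\begin{cor}[guarantee for any width and depth]\label{cor:main}
Let $\phi$ be a sign-symmetric network with Gaussian input weights and $\P(\phi(x_0)\ne0)>0$.
For every perturbation set $T$,
\[
\P\big(0\in\phi(T)\,\big|\,\phi(x_0)\ne0\big)\le\delta_{\|x_0\|_2}(T)\,.
\]
In particular, \eqref{eq:lp} holds with $\kappa=\|x_0\|_2$ conditionally on $\phi(x_0)\neq0$.
\end{cor}

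\begin{rem}
The conditioning only asks that $x_0$ have a label.
It is vacuous if the output bias has positive variance.
Without biases it is needed, because a whole layer can be inactive at $x_0$.
\end{rem}

\begin{cor}[monotonicity in the depth]\label{cor:depth}
Fix any widths $N_1,N_2,\dots$.
Let $\phi_L$ be the fully connected ReLU network with hidden widths $N_1,\dots,N_L$, no biases and independent standard Gaussian weights, so that $\phi_0(x)=g\cdot x$.
For every perturbation set $T$, the probability $\P(0\in\phi_L(T)\mid\phi_L(x_0)\ne0)$ is nonincreasing in $L\ge0$.
\end{cor}

We now allow shared weights.
The following theorem is proved in Appendix~\ref{sec:CNNproof}.

\begin{thm}[guarantee for convolutional networks]\label{thm:CNN}
Consider a convolutional network as in Section~\ref{sec:setup}, and let
\begin{equation}\label{eq:kappaCNN}
\kappa=\max\left\{\frac{\|x_0\|_2}{M},\ \frac{\|x_0\|_1}{\sqrt{\pi n}}\right\}.
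\end{equation}
Its limiting Gaussian process satisfies \eqref{eq:kappa}, and hence the conclusion of Theorem~\ref{thm:GP}.

Moreover, let $L_0$ be the first layer with one pixel, and suppose that $L_0\ge2$ and that no skipped connection comes after it.
Suppose that each layer $1\le l<L_0$ has between $N$ and $\bar N$ channels, and that each of its pixels is connected to at most $\nu$ entries of the input.
The remaining layers are arbitrary in number and width.
There are absolute constants $C,c>0$ such that, if $0<\epsilon<1$ and
\begin{equation}\label{eq:channels}
N\ge C\,\epsilon^{-2}\,\nu\,L_0^4\,\ln(\bar Nn+1)\,,
\end{equation}
then the finite network satisfies, for every perturbation set $T$,
\begin{equation}\label{eq:finiteCNN}
\P\big(\phi(x_0)\ne0,\ 0\in\phi(T)\big)\le\delta_{(1-\epsilon)\kappa}(T)+e^{-c\,\epsilon^2N/L_0^2}\,.
\end{equation}
\end{thm}

\begin{rem}[pooling]
If the entries of $x_0$ have absolute value $\Theta(1)$, then $\kappa=\Theta(\sqrt n)$ for every architecture.
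With global pooling and a bounded number of input channels, the guaranteed $\ell^1$ radius grows from the order $\delta/(\ln n)^{3/2}$ of \eqref{eq:old} to the order $\delta\sqrt{n/\ln n}$.
A global pooling layer is itself layer $L_0$, so it does not contribute to $\nu$.
For two-dimensional color images, filters of bounded diameter and no other pooling, we have $\nu=O(L_0^2)$.
\end{rem}

In summary, the guarantee for a random linear classifier holds for every fully connected Gaussian network.
For inputs with entries of order one it also holds, up to a constant factor, for convolutional networks with enough channels.

\subsection{Proof of Theorem~\ref{thm:GP}}\label{sec:GPproof}
We use the following classical result \cite{at}.
\begin{thm*}[Sudakov--Fernique inequality]
Let $X$ and $Y$ be continuous centered Gaussian processes on a compact set $T$.
If $\E(X_x-X_y)^2\le\E(Y_x-Y_y)^2$ for all $x,y\in T$, then $\E\max_TX\le\E\max_TY$.
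\end{thm*}
We may assume $K(x_0,x_0)=1$ and $k:=1-\rho(T)/\kappa>0$.
Write
\[
\phi(x)=K(x,x_0)\,Z-\varphi(x)\,,\qquad Z=\phi(x_0)\,.
\]
The centered Gaussian process $\varphi$ is independent of $Z$ and vanishes at $x_0$.
By this independence, $\E(\varphi(x)-\varphi(y))^2\le d(x,y)^2\le\|x-y\|_2^2/\kappa^2$.
Therefore $Y=\max_T\varphi$ is nonnegative, and the Sudakov--Fernique inequality gives $\E Y\le w(T)/\kappa$.

By the Cauchy--Schwarz inequality, $K(x,x_0)\ge1-d(x,x_0)\ge k$ on $T$.
If $Z>0$ and $\phi(x)=0$ for some $x\in T$, then $kZ\le\varphi(x)\le Y$.
Since $\phi$ and $-\phi$ have the same law and $F$ is concave on $[0,\infty)$,
\[
\P(0\in\phi(T))\le2\,\P(0<Z\le Y/k)=\E\,F(Y/k)\le F(\E Y/k)\le\delta_\kappa(T)\,.
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:main}, Part I}\label{sec:mainI}
We first move the symmetry from the parameters to the activations.
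For the nonlinear units let $\xi_j$ be uniform signs, independent of each other and of the parameters and masks.
For the other units, including the output, let $\xi_j=1$.
The network with parameters $\xi_ib_i$, $\xi_iU_i$, $\xi_i\xi_jW_{ij}$ has the same law as the original one.
If $z_i'$ are its preactivations, then $y_i=\xi_iz_i'$ satisfy \eqref{eq:net} with the \emph{original} parameters and the activations
\begin{equation}\label{eq:maxmin}
\tilde\tau_j(t)=\xi_j\,\tau_j(\xi_jt)=
\begin{cases}\max(t,a_jt)&\xi_j=1\,,\\ \min(t,a_jt)&\xi_j=-1\,.\end{cases}
\end{equation}

We now linearize the units one at a time, starting from the output.
For $0\le k\le m-1$, let $f_k$ be the output of the network with the original parameters in which unit $j$ has activation $\tilde\tau_j$ if $j\le k$ and $t\mapsto D_jt$ if $j>k$.
Then $f_0=\psi$, and $f_{m-1}$ has the law of $\phi$.
If unit $k$ is linear, then $f_k=f_{k-1}$.

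Let unit $k$ be nonlinear.
Condition on the parameters, on $\xi_j$ for $j<k$ and on $D_j$ for $j>k$.
This fixes the function $y_k$, which is the preactivation of unit $k$ in both $f_k$ and $f_{k-1}$.
All the later units are linear.
The output is therefore an affine combination, with constant coefficients, of $x$ and of the activations of the units $1,\dots,k$.
Hence there are a continuous function $A$ and a \emph{constant} $\gamma$, both fixed by the conditioning, such that
\[
f_k=A+\gamma\,\tilde\tau_k(y_k)\,,\qquad f_{k-1}=A+\gamma\,D_k\,y_k\,.
\]
Let $u=A+\gamma y_k$ and $v=A+\gamma a_ky_k$.
Then $f_{k-1}$ equals $u$ or $v$, each with probability $1/2$.
By \eqref{eq:maxmin}, whatever the sign of $\gamma$, the function $f_k$ equals the pointwise maximum $u\vee v$ or the pointwise minimum $u\wedge v$, each with probability $1/2$.

Let $G(f)$ be the indicator of $\min_Tf>t$.
We have $G(u\wedge v)=\min(G(u),G(v))$ and $G(u\vee v)\ge\max(G(u),G(v))$, so
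\begin{equation}\label{eq:super}
G(u\vee v)+G(u\wedge v)\ge G(u)+G(v)\,,
\end{equation}
with equality if $T$ is a point.
Thus $\E G(f_k)\ge\E G(f_{k-1})$ for every $k$, and $\E G(\phi)\ge\E G(\psi)$.
The indicator of $\max_Tf<t$ also satisfies \eqref{eq:super}, with the roles of $\vee$ and $\wedge$ exchanged.
This proves \eqref{eq:slepian}.

A continuous function has no zero on a compact connected set exactly when its minimum is positive or its maximum is negative, and these two events are disjoint.
Adding the two inequalities \eqref{eq:slepian} for $t=0$ gives \eqref{eq:zero}. \qed

\section{Optimality}\label{sec:opt}
The last part of Theorem~\ref{thm:main} shows that the comparison is sharp for small radii at every width and depth.
We now show that \eqref{eq:lp} is asymptotically sharp at every confidence level.

\begin{thm}[optimality of the constants]\label{thm:opt}
Fix $1\le p\le\infty$, and let $\phi$ be one of the following processes:
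\begin{enumerate}
\item[(i)] $\phi(x)=g\cdot x+\sqrt{M^2-1}\,g'\cdot(x-x_0)$, where $M\ge1$ and $g'$ is an independent copy of $g$, with $\kappa=\|x_0\|_2/M$;
\item[(ii)] the Gaussian process of a fully connected ReLU network with $L$ hidden layers and no biases, where $L$ is fixed, with $\kappa=\|x_0\|_2$.
\end{enumerate}
Then $w_pR_p/\kappa$ converges in law to $|Z|$ as $n\to\infty$, for any sequence of nonzero inputs.
\end{thm}
\begin{proof}
Fix $t>0$ and let $T$ be the $\ell^p$ ball of radius $t\kappa/w_p$ around $x_0$.
Then $w(T)=t\kappa$ and $\rho(T)/\kappa\to0$.
Both processes satisfy \eqref{eq:kappa}, the second by Theorem~\ref{thm:CNN} with $M=1$.
Hence $\limsup\P(0\in\phi(T))\le F(t)$.

We claim that, uniformly over $x,y\in T$,
\begin{equation}\label{eq:iso}
d(x,y)=(1+o(1))\,\sqrt{K(x_0,x_0)}\,\|x-y\|_2/\kappa\,.
\end{equation}
In case (i) this holds exactly.
In case (ii), up to a constant factor, $K(x,y)=\|x\|_2\|y\|_2\,\Psi^{\circ L}(\cos\theta)$, where $\theta$ is the angle between $x$ and $y$ and $\pi\Psi(u)=\sqrt{1-u^2}+(\pi-\arccos u)u$ \cite{cs}.
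Thus
\[
d(x,y)^2=(\|x\|_2-\|y\|_2)^2+2\,\|x\|_2\|y\|_2\,\big(1-\Psi^{\circ L}(\cos\theta)\big)\,.
\]
Since $\Psi(1)=\Psi'(1)=1$ and $\theta\to0$ uniformly on $T$, we have $1-\Psi^{\circ L}(\cos\theta)=(1+o(1))(1-\cos\theta)$, and \eqref{eq:iso} follows.

Normalize $K(x_0,x_0)=1$ and let $Y_\pm=\max_{x\in T}\pm(\phi(x)-\phi(x_0))$.
By \eqref{eq:iso} and the Sudakov--Fernique inequality, $\E Y_\pm\to t$.
The Borell--TIS inequality \cite{at} gives $\P(|Y_\pm-\E Y_\pm|>u)\le2e^{-u^2\kappa^2/(2\rho(T)^2)}$, so $Y_\pm\to t$ in probability.
If $|\phi(x_0)|<\min(Y_+,Y_-)$, then $\phi$ takes both signs on $T$.
The probability of this condition tends to $F(t)$.
\end{proof}

Process (i) satisfies the hypotheses of \cite[Theorem~1]{dkl} with $C=1$.
Under those hypotheses the radius in \eqref{eq:lp} therefore cannot be multiplied by any constant larger than one, for any $M$, $p$ and $t$.
In case (ii), the event that $\phi$ takes both signs on $T$ is witnessed on a fixed finite subset of $T$, up to an arbitrarily small probability.
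By convergence of the finite-dimensional laws, the lower bound passes to finite networks whose widths grow fast enough with $n$.
Hence Corollary~\ref{cor:main} is optimal in the same sense at every depth.

\begin{rem}[shared weights need a condition on the width]
Consider two pixels, two input channels and one hidden channel:
\[
\phi(x)=\sum_{\alpha=1}^2c_\alpha\,\tau(\omega_1x_{1,\alpha}+\omega_2x_{2,\alpha})\,,
\]
with standard Gaussian weights.
Let $x_0$ equal $1$ on the first channel and $0$ on the second.
The variables $A=(c_1+c_2)/c_1$ and $B=\omega_1/|\omega_2|$ are independent, and their densities are bounded below on $(0,1)$.
If both lie in $(0,1)$, then $\phi(x_0)\ne0$, and setting $x_{2,1}=-A\omega_1/\omega_2$ makes $\phi$ vanish, so $R_p\le AB$.
Therefore $\P(\phi(x_0)\ne0,\,R_p\le r)\ge c\,r\ln(1/r)$ for $0<r<1$.
No bound linear in $r$, such as Corollary~\ref{cor:main}, holds for this network.
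\end{rem}

\section{Discussion}
We have proved that, in distribution, the nonlinearity of a sign-symmetric ReLU network gives no advantage to an adversary.
This is an exact, one-sided form of the linear explanation of \cite{goodfellow}, and it holds even for narrow or very deep networks that are far from linear.
It reduces the robustness of a finite network to that of a random affine function, for which Theorem~\ref{thm:GP} gives asymptotically optimal constants.

The guarantee need not be attained by every architecture, since very deep networks can be nearly constant \cite{bbc}.
We do not claim that the number of channels in \eqref{eq:channels} is optimal.
Skipped connections that feed a ReLU directly, as in \cite{dkl}, break the sign symmetry, and we cover them only through Theorem~\ref{thm:CNN}.
Training also breaks this symmetry, and our results do not address networks trained by gradient descent.

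\appendix

\section{Proof of Theorem~\ref{thm:main}, Part II}\label{sec:mainII}
We use the representation of $\phi$ with the activations \eqref{eq:maxmin}.
Almost surely $y_j(x_0)\ne0$ for every nonlinear unit.
Near $x_0$, unit $j$ therefore multiplies its preactivation by a constant $D_j'$, which equals $1$ if $\xi_jy_j(x_0)>0$ and $a_j$ otherwise.
The value $y_j(x_0)$ is determined by the parameters and by $\xi_1,\dots,\xi_{j-1}$, and conditionally on them $D'_j$ is uniform on $\{1,a_j\}$.
Hence the $D_j'$ are independent of each other and of the parameters, and the tangent function has the law of $\psi$.
This is the observation of \cite{hn}.
Applying \eqref{eq:zero} to the closed ball of radius $r$ around $x_0$ gives \eqref{eq:tangent}.

For the last claim, let $h$ be the density of $b_m$, let $\Gamma=\|\nabla\phi(x_0)\|_*$ and $\mu=\phi(x_0)-b_m$, and let $E_r$ be the event that $\phi$ is not affine on the ball.
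The triple $(\Gamma,\mu,E_r)$ is independent of $b_m$.
By dominated convergence,
\[
\frac{\P(\hat R\le r)}{r}=\frac{\P(|b_m+\mu|\le r\Gamma)}{r}\longrightarrow2\,\E[\Gamma\,h(-\mu)]>0\,.
\]
Outside $E_r$, the inequality $\hat R\le r$ implies $R\le r$.
Since $\P(E_r)\to0$,
\[
0\le\P(\hat R\le r)-\P(R\le r)\le\P(\hat R\le r,\ E_r)\le2r\,\|h\|_\infty\,\E[\Gamma\,1_{E_r}]=o(r)\,.
\]
The two displays prove the claim. \qed

\section{Proofs of the Corollaries}\label{sec:cor}
\subsection{Proof of Corollary~\ref{cor:main}}
By Theorem~\ref{thm:main}, $\P(\phi(x_0)=0)=\P(\psi(x_0)=0)$.
Since $x_0\in T$, we can subtract this probability from both sides of \eqref{eq:zero}, and it suffices to prove
\begin{equation}\label{eq:joint}
\P\big(\psi(x_0)\ne0,\ 0\in\psi(T)\big)\le\delta_{\|x_0\|_2}(T)\,\P(\psi(x_0)\ne0)\,.
\end{equation}
Condition on $W$ and on the masks.
Then $\psi(x)=\sum_i\gamma_i(b_i+U_i\cdot x)$ with fixed coefficients $\gamma_i$.
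This is a centered Gaussian process with kernel $\sigma^2\,x\cdot y+\beta^2$ for some $\sigma,\beta\ge0$.
If $\sigma=0$, then $\psi$ is constant and the event on the left of \eqref{eq:joint} is empty.
If $\sigma>0$, then $\psi(x_0)\ne0$ almost surely and \eqref{eq:kappa} holds with $\kappa=\|x_0\|_2$, so Theorem~\ref{thm:GP} applies.
In both cases \eqref{eq:joint} holds conditionally, and we conclude by averaging. \qed

\subsection{Proof of Corollary~\ref{cor:depth}}
Let $h(x)$ be the vector of activations of hidden layer $L$, with $h(x)=x$ for $L=0$.
Then $\phi_L=g\cdot h$ and $\phi_{L+1}=\chi\circ h$, where $\chi$ is a network with one hidden layer, and $g$ and $\chi$ are independent of $h$.
The masked linear network of $\chi$ has the law of $y\mapsto\sigma\,g\cdot y$, where $\sigma\ge0$ is independent of $g$ and $\P(\sigma>0)=1-2^{-N_{L+1}}$.
Applying \eqref{eq:zero} to $\chi$ and to the set $h(T)$, conditionally on $h$, gives
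\[
\P(0\notin\phi_{L+1}(T))\ge(1-2^{-N_{L+1}})\,\P(0\notin\phi_L(T))\,.
\]
For $T=\{x_0\}$ this is an equality between positive numbers.
Dividing the inequality by this equality gives the claim. \qed

\section{Proof of Theorem~\ref{thm:CNN}}\label{sec:CNNproof}
\subsection{Feature Vectors}
We write the vector of the channels of pixel $\alpha$ in layer $l$ as $\Omega^{(l)}v^{(l)}_\alpha(x)$, where $\Omega^{(l)}$ is a standard Gaussian matrix with $N_l$ rows, and we put
\[
H_l(v)=\sqrt{2/N_l}\;\tau(\Omega^{(l)}v)\,,\qquad h^{(l)}_\alpha=H_l(v^{(l)}_\alpha)\,.
\]
For the input, nonlinear and flattening layers, the matrix consists of the normalized biases and weights of the layer, and the feature vectors are respectively
\[
v^{(1)}_\alpha=\Big(\sigma_b,\tfrac{\sigma_W}{\sqrt{N_0}}(x_{j,\alpha+\gamma})_{j,\,\gamma\in\mathcal P}\Big),\quad
v^{(l+1)}_\alpha=\Big(\sigma_b,\tfrac{\sigma_W}{\sqrt2}(h^{(l)}_{\alpha+\gamma})_{\gamma\in\mathcal P}\Big),\quad
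v^{(l+1)}=\Big(\sigma_b,\tfrac{\sigma_W}{\sqrt2}(h^{(l)}_\alpha)_{\alpha}\Big).
\]
For a skipped connection, $\Omega^{(l+1)}=[\Omega^{(l)},\Omega^{(l')}]$ and $v^{(l+1)}_\alpha=(v^{(l)}_\alpha,v^{(l')}_\alpha)$.
For pooling, $\Omega^{(l+1)}=\Omega^{(l)}$ and $v^{(l+1)}_\alpha=\sum_{\beta\in\alpha}v^{(l)}_\beta$.
Thus $\Omega^{(l)}$ is made of at most $l$ blocks, which are the parameters of distinct layers.
The block of $v^{(l)}_\alpha$ that multiplies the parameters of layer $k$ depends only on the parameters of the layers before $k$.

For $0\le\eta<1$ we consider the following conditions, with Euclidean norms:
\begin{enumerate}
\item[(a)] $\|h^{(l)}_\alpha(x)-h^{(l)}_\alpha(y)\|\le(1+\eta)\|v^{(l)}_\alpha(x)-v^{(l)}_\alpha(y)\|$ for all $\alpha,x,y$;
\item[(b)] $\|H_l(v)\|\ge(1-\eta)\|v\|$ for every $v=v^{(l)}_\alpha(x_0)$ and for $v=\sum_\alpha v^{(l)}_\alpha(x_0)$;
\item[(c)] $\|\sum_\alpha h^{(1)}_\alpha(x_0)\|\ge(1-\eta)\,\pi^{-1/2}\sum_\alpha\|v^{(1)}_\alpha(x_0)\|$.
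\end{enumerate}

\begin{lem}\label{lem:rec}
Let layer $l_*\ge2$ have one pixel.
Suppose that (c) holds and that (a) and (b) hold for $l<l_*$.
Then $v=v^{(l_*)}$ satisfies $v(x_0)\ne0$ and, with $\kappa$ as in \eqref{eq:kappaCNN},
\[
\|v(x)-v(y)\|\le\left(\frac{1+\eta}{1-\eta}\right)^{l_*}\frac{\|v(x_0)\|}{\kappa}\,\|x-y\|_2\qquad\text{for all }x,y\,.
\]
\end{lem}

\begin{lem}\label{lem:good}
Let $\eta=\epsilon/(2L_0)$.
Under \eqref{eq:channels}, with probability at least $1-e^{-c\epsilon^2N/L_0^2}$, condition (c) holds and conditions (a) and (b) hold for all $l<L_0$.
\end{lem}
Both lemmas are proved in Appendix~\ref{sec:lemmas}.

\subsection{Infinite Width}
Define the feature vectors by the same rules, now in Hilbert spaces, with $H_l(v)=\sqrt2\,\tau(X(v))\in L^2$.
Here $X$ is a centered Gaussian process with $\E X(v)X(v')=v\cdot v'$, which is linear in $v$.
The scalar products $v^{(l)}_\alpha(x)\cdot v^{(l)}_\beta(y)$ then obey the recursion that defines the limiting kernels \cite[Appendix~B]{dkl}.
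The feature vector of the last layer is therefore a feature map of $K$.

Conditions (a)--(c) hold with $\eta=0$.
Indeed, if $(u,u')$ is a centered Gaussian pair, then by symmetry
\[
2\,\E(\tau(u)-\tau(u'))^2=\E\big[(\tau(u)-\tau(u'))^2+(\tau(-u)-\tau(-u'))^2\big]\le\E(u-u')^2\,,
\]
with equality for $u'=0$.
This gives (a) and (b).
Condition (c) holds because the $L^2$ norm is at least the mean and $\E\sqrt2\,\tau(X(v))=\|v\|/\sqrt\pi$.
The proof of Lemma~\ref{lem:rec} applies unchanged to these feature vectors and gives \eqref{eq:kappa}.

\subsection{Finite Width}
Layer $L_0$ is either the flattening or a pooling layer.
In both cases $\Omega^{(L_0)}$ is a single block, independent of $v=v^{(L_0)}$.
Hence $\phi=\chi\circ v$, where $\chi$ is a fully connected Gaussian network independent of $v$.

We have $((1-\eta)/(1+\eta))^{L_0}\ge1-2\eta L_0=1-\epsilon$.
By Lemmas~\ref{lem:rec} and~\ref{lem:good}, with probability at least $1-e^{-c\epsilon^2N/L_0^2}$ the map $v$ is Lipschitz with constant $\Lambda=\|v(x_0)\|/((1-\epsilon)\kappa)>0$.
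This event depends only on $v$, and we condition on any $v$ in it.
The set $v(T)$ is a perturbation set for the input $v(x_0)$.
Its radius is at most $\Lambda\rho(T)$, and its Gaussian width is at most $\Lambda w(T)$ by the Sudakov--Fernique inequality.
Therefore $\delta_{\|v(x_0)\|}(v(T))\le\delta_{(1-\epsilon)\kappa}(T)$, and Corollary~\ref{cor:main} applied to $\chi$ gives \eqref{eq:finiteCNN}. \qed

\section{Lemmas}\label{sec:lemmas}
\subsection{Proof of Lemma~\ref{lem:rec}}
Fix $x,y$ and let
\[
\Delta_l=\sum_\alpha\|v^{(l)}_\alpha(x)-v^{(l)}_\alpha(y)\|^2,\qquad
Q_l=\sum_\alpha\|v^{(l)}_\alpha(x_0)\|^2,\qquad
S_l=\frac1{|\I^{(l)}|}\Big\|\sum_\alpha v^{(l)}_\alpha(x_0)\Big\|^2.
\]
The first two quantities are those used in \cite{dkl}.
The third grows under pooling as fast as the bound on $\Delta_l$, and this removes $M$.
Let $M_l^2\le M^2$ be the product of the cell sizes up to layer $l$.
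We prove by induction that, for constants $\Lambda_l>0$ independent of $x$ and $y$,
\begin{equation}\label{eq:ind}
\begin{gathered}
\Delta_l\le(1+\eta)^{2l}\Lambda_l^2\,\|x-y\|_2^2\,,\qquad
Q_l\ge(1-\eta)^{2l}\Lambda_l^2\,\frac{\|x_0\|_2^2}{M_l^2}\,,\\
S_l\ge(1-\eta)^{2l}\Lambda_l^2\,\frac{\|x_0\|_1^2}{\pi n}\quad\text{for }l\ge2\,.
\end{gathered}
\end{equation}
The lemma follows because $Q_{l_*}=S_{l_*}=\|v(x_0)\|^2$.

\paragraph{Input layer.}
Let $\Lambda_1^2=\sigma_W^2|\mathcal P|/N_0$.
Each entry of the input belongs to $|\mathcal P|$ patches, so $\Delta_1=\Lambda_1^2\|x-y\|_2^2$ and $Q_1\ge\Lambda_1^2\|x_0\|_2^2$.
The Cauchy--Schwarz inequality on the $N_0|\mathcal P|$ entries of each patch also gives
\begin{equation}\label{eq:l1}
\sum_\alpha\|v^{(1)}_\alpha(x_0)\|\ge\frac{\sigma_W}{\sqrt{N_0}}\,\frac{|\mathcal P|\,\|x_0\|_1}{\sqrt{N_0|\mathcal P|}}=\frac{\Lambda_1\|x_0\|_1}{\sqrt{N_0}}\,.
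\end{equation}

\paragraph{Nonlinear layer and flattening.}
Let $\Lambda_{l+1}^2=\lambda\Lambda_l^2$, where $\lambda=\sigma_W^2|\mathcal P|/2$ for a nonlinear layer and $\lambda=\sigma_W^2/2$ for the flattening.
By (a) and (b), $\Delta_{l+1}\le(1+\eta)^2\lambda\Delta_l$ and $Q_{l+1}\ge(1-\eta)^2\lambda Q_l$.
Moreover,
\begin{equation}\label{eq:S}
S_{l+1}\ge\frac{\lambda}{|\I^{(l)}|}\Big\|\sum_\alpha h^{(l)}_\alpha(x_0)\Big\|^2.
\end{equation}
For a nonlinear layer this holds because each shift permutes the pixels, and for the flattening by the Cauchy--Schwarz inequality.
If $l=1$, the bound on $S_2$ follows from \eqref{eq:S}, (c) and \eqref{eq:l1}; the second layer is always of one of these two types.
If $l\ge2$, subadditivity of $\tau$ gives $\sum_\alpha h^{(l)}_\alpha\ge H_l(\sum_\alpha v^{(l)}_\alpha)\ge0$ pointwise.
Then \eqref{eq:S} and (b) give $S_{l+1}\ge(1-\eta)^2\lambda S_l$.

\paragraph{Skipped connection.}
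Each of the three quantities is the sum of its values at the layers $l$ and $l'\ge2$.
Since $M_{l'}\le M_l=M_{l+1}$, \eqref{eq:ind} holds with $\Lambda_{l+1}^2=\Lambda_l^2+\Lambda_{l'}^2$.

\paragraph{Pooling.}
Let $\Lambda_{l+1}^2=s\Lambda_l^2$, and recall that $M_{l+1}^2=sM_l^2$.
The Cauchy--Schwarz inequality gives $\Delta_{l+1}\le s\Delta_l$.
The feature vectors of the nonlinear layer $l$ are nonnegative, so $Q_{l+1}\ge Q_l$.
Their total sum is unchanged while the number of pixels is divided by $s$, so $S_{l+1}=sS_l$. \qed

\subsection{Proof of Lemma~\ref{lem:good}}
We first treat one layer restricted to one subspace.
The following is a variant of the estimates of \cite{hv}.

\begin{lem}\label{lem:half}
Let $G$ be an $N\times k$ standard Gaussian matrix, let $H(u)=\sqrt{2/N}\,\tau(Gu)$, and let $0<\eta<1$.
With probability at least $1-2(9N+9)^ke^{-c_0\eta^2N}$, where $c_0>0$ is an absolute constant, $H$ is $(1+\eta)$-Lipschitz and $\|H(u)\|\ge(1-\eta)\|u\|$ for all $u$.
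\end{lem}
\begin{proof}
Write the rows of $G$ as $\xi_ig_i$, with independent standard Gaussian vectors $g_i$ and independent uniform signs $\xi_i$.
The hyperplanes $g_i^\perp$ cut $\R^k$ into at most $(N+1)^k$ open cells, which do not depend on the signs.
Enumerate the cells by the lexicographic order of their sign patterns, repeating the last one if necessary.
On each cell $H$ is a linear map $J$, with $J^\top J=\frac2N\sum_iD_i\,g_ig_i^\top$, where $D_i$ indicates that $\xi_i\,g_i\cdot u>0$ on the cell.
For a fixed index in the enumeration, the $D_i$ are independent fair bits conditionally on all the $g_i$.

For a fixed unit vector $u$, the variables $2D_i(g_i\cdot u)^2$ are therefore independent and subexponential with mean one.
By Bernstein's inequality, their average differs from one by more than $\eta/2$ with probability at most $2e^{-c_0\eta^2N}$.
The unit sphere has a $1/4$-net with at most $9^k$ points, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net \cite{vershynin}.
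A union bound over the net and the cells gives $\|J^\top J-I\|\le\eta$ on every cell with the stated probability.
Both claims follow because $H$ is continuous and piecewise linear.
\end{proof}

Let $B=\bar Nn+1$.
Fix $l<L_0$, a pixel $\alpha$, and the block of $v^{(l)}_\alpha$ that multiplies the parameters of layer $k$.
This block is a continuous piecewise affine function of at most $\nu$ entries of $x$, and we set the other entries to zero.
Each earlier layer has at most $\bar Nn$ ReLUs, and $j$ hyperplanes cut $\R^\nu$ into at most $(j+1)^\nu$ cells.
Each layer thus splits every affine piece into at most $B^\nu$ pieces.
The range of the block is therefore covered by $B^{\nu L_0}$ linear subspaces of dimension at most $\nu+1$.
We enumerate them by activation patterns, with repetitions if necessary.
The list depends only on the parameters of the layers before $k$.

For every block choose two indices in its list.
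Enlarge the sum of the two subspaces to a subspace $E_k$ of dimension $2\nu+2$, or to the whole space of the block if that is smaller.
Let $O_k$ be a matrix whose columns are an orthonormal basis of $E_k$.
We make these choices measurably in the parameters of the layers before $k$.
If $\Omega_k$ is the normalized parameter matrix of layer $k$, then $\Omega_kO_k$ is a standard Gaussian matrix independent of all the earlier layers.
By successive conditioning, the concatenation of the matrices $\Omega_kO_k$ is a standard Gaussian matrix with $N_l$ rows and at most $4\nu L_0$ columns.
Lemma~\ref{lem:half} thus applies to the restriction of $H_l$ to $\bigoplus_kE_k$.

There are at most $B^{2\nu L_0^2}$ choices of indices, and for all $x,y$ one of the resulting spaces contains both $v^{(l)}_\alpha(x)$ and $v^{(l)}_\alpha(y)$.
For each layer we add one more space, built in the same way from the blocks of $\sum_\alpha v^{(l)}_\alpha(x_0)$.
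By a union bound, (a) or (b) fails for some $l<L_0$ with probability at most
\begin{equation}\label{eq:union}
2L_0\,(n+1)\,B^{2\nu L_0^2}\,(9\bar N+9)^{4\nu L_0}\,e^{-c_0\eta^2N}\,.
\end{equation}

For (c), let $V=\sum_\alpha\|v^{(1)}_\alpha(x_0)\|$ and $Y=\frac{\sqrt2}{N_1}\sum_{i,\alpha}\tau(\phi^{(1)}_{i,\alpha}(x_0))$.
The left side of (c) is at least $Y$ by the Cauchy--Schwarz inequality, and $\E Y=V/\sqrt\pi$.
As a function of $\Omega^{(1)}$, $Y$ is Lipschitz with constant $\sqrt{2/N_1}\,V$ for the Frobenius norm.
By Gaussian concentration \cite{lt}, (c) fails with probability at most $e^{-\eta^2N/(4\pi)}$.

The sum of this probability and \eqref{eq:union} is at most $B^{C_1\nu L_0^2}\,e^{-c_1\epsilon^2N/L_0^2}$ for absolute constants $C_1,c_1>0$.
Condition \eqref{eq:channels} with $C=2C_1/c_1$ gives the claim with $c=c_1/2$. \qed

\end{document}
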